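# How Much Machinery Suffices? A Short Proof of the PAC Key-Rank Guarantee for Side-Channel Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nouraniboosjin and Ganji recently bounded the guessing entropy and the key rank of a profiled side-channel attack in terms of its profiling and attack budgets. Their argument imports the Rademacher uniform-convergence theorem, vector contraction, Pinsker's inequality, and Bernstein's inequality. We give a short proof of their end-to-end guarantee that imports none of these. Comparing a maximizer with an independent copy of itself shows that the worst generalization gap is the final value of a supermartingale. One elementary tail estimate then handles both budgets. The resulting statement has explicit constants, and it reduces the margin lost to a given excess log loss by a factor of more than eleven for a byte-valued target.

**Keywords:** Side-Channel Analysis · PAC Learning · Key Rank · Supermartingales.

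## 1 Introduction

Profiled side-channel analysis (SCA) learns a leakage model from labeled traces and uses it to rank key candidates on fresh traces [2]. Both samples are finite, so an attack can fail either because the model is inaccurate or because the accumulated scores fluctuate. A sufficient trace budget must account for both effects.

Several works address parts of this question. Masure et al. [3] study convergence rates of profiled models, and Ito et al. [4] relate attack performance to concentration inequalities. Nouraniboosjin and Ganji [1] connect the two stages. Their main result, the end-to-end guarantee [1, Corollary 2], leads from a calibrated kernel classifier with data-dependent feature selection to bounds on the rank of the correct key. It combines their Theorems 3–6 and Corollary 1.

Most of the work in that proof lies in a uniform generalization bound obtained by citation. When unfolded, it consists of three arguments over the whole sample. Bounded differences concentrates the worst generalization gap around its mean. Symmetrization bounds the mean by a Rademacher average [5]. Vector contraction then removes the loss [6]. We know of no shorter earlier route to this bound.

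**Our approach.** We make one pass over the sample. Each example not yet revealed is represented by a Gaussian linear term. A three-line comparison shows that revealing the example cannot increase the expected maximum. The resulting supermartingale starts at a value bounded by Cauchy–Schwarz and ends at the generalization gap. Its tail is controlled by the same estimate that the attack stage needs anyway.

The ingredients have precedents. Replacing one term at a time and comparing two candidates is the method of Meir and Zhang [7] and Maurer [6]; Maurer also treats Gaussian multipliers. Independent copies of a learned hypothesis are standard in information-theoretic generalization bounds [8], including bounds for Lipschitz losses [9]. Potentials with a randomized future are used in online learning [10]. What we add is their combination into a single step that acts directly on the unsymmetrized data.

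**Our contributions.**

- We prove the end-to-end guarantee of [1] from two short lemmas, both proved in full. Table 1 compares the two proofs.
- We replace Pinsker's inequality by $\log x\le x-1$. This improves the dependence of the learning penalty on the probability floor $\tau$ from $1/\tau$ to $1/\sqrt\tau$.
- We obtain the classification bound [1, Theorem 1] from the same lemma. For completeness, we also include the non-profiled bounds, whose proofs were already elementary.

## 2 Background

**Notation.** A trace is $X\in\mathcal X\subseteq\mathbb R^d$, its public input is $P$, and its leakage class is $Y\in\{0,\dots,C-1\}$. In [1], $C=256$. There are $M$ candidate keys, $k^\star$ is the correct one, and $c_k(P)$ is the class predicted by key $k$. Unmarked norms are Euclidean and logarithms are natural.

### 2.1 Key Rank

An attack with $N_a$ traces assigns a score to each key. A wrong key *crosses* if its score is at least that of $k^\star$. The rank $R$ is one plus the number of crossing keys, and the guessing entropy is $\mathrm{GE}=\mathbb E R$.

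### 2.2 A Tail Bound for Both Budgets

The following is the classical martingale form of Bernstein's bound (see [11]). We include its proof so that the whole argument is visible. Given independent variables $Z_1,\dots,Z_n$, let $\mathbb E_i$ denote averaging over $Z_i$ alone.

**Lemma 1 (Supermartingale tail).** *Let $V_i$ be a bounded function of $Z_1,\dots,Z_i$, with $V_0$ constant, and put $W_i=V_i-\mathbb E_iV_i$. Suppose that $\mathbb E_iV_i\le V_{i-1}$, $W_i\le b$, and $\mathbb E_iW_i^2\le v$ for all $i$. Then, for $t>0$,*

$$\Pr[V_n\ge V_0+nt]\le\exp\left(-\frac{nt^2}{2v+\frac23bt}\right).$$

*Proof.* Assume $v>0$; the case $v=0$ is understood as a limit. Put $\lambda=t/(v+bt/3)$, so that $0\le\lambda b<3$. The ratio $(e^x-1-x)/x^2=\int_0^1(1-s)e^{sx}\,ds$ increases with $x$. For $x\le\lambda b$, it is therefore at most

$$\sum_{j\ge0}\frac{(\lambda b)^j}{(j+2)!}\le\frac1{2(1-\lambda b/3)}=\frac t{2\lambda v}.$$

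Hence $\mathbb E_ie^{\lambda(V_i-V_{i-1})}\le\mathbb E_ie^{\lambda W_i}\le1+\lambda t/2$. Iterating gives $\mathbb Ee^{\lambda(V_n-V_0)}\le e^{n\lambda t/2}$, and Markov's inequality bounds the probability by $e^{-n\lambda t/2}$. ∎

## 3 PAC Guarantees for Profiled SCA

### 3.1 Learning and Attack Model

We use the model of [1, Section 3]. The profiling sample consists of $n=N_{\rm train}$ i.i.d. examples $Z_i=(X_i,Y_i)$. The learner makes the following choices, all of which may depend on the sample:

- a set $J$ of $q$ coordinates and a bandwidth $\gamma$ from a finite set $\mathcal G$;
- a score vector $f=(f_0,\dots,f_{C-1})$ whose components have norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of $\kappa(x,x')=\exp(-\gamma\|x_J-x'_J\|^2)$;
- a calibration map $\theta$ from a fixed family of $L$-Lipschitz maps into the probability simplex. This family has a uniform $\alpha$-cover of size $\mathcal N_{\rm cal}(\alpha)$.

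It outputs $\widehat\eta=T_\tau\circ\theta\circ f$. Here $0<\tau<1/C$, and the fixed flooring map $T_\tau$ returns a probability vector with entries at least $\tau$. We take $T_\tau$ to be 1-Lipschitz, as the proof of [1, Theorem 3] implicitly does. For $C=256$, other standard choices of norm change only absolute constants.

Let $\mathcal P$ be the class of all such predictors. Write $\mathcal L(p)=\mathbb E[-\log p_Y(X)]$, and let $\widehat{\mathcal L}(p)$ be its sample version. With $\eta^{\rm p}$ denoting the class posterior in the profiling domain, define

$$\mathcal E_{\log}=\mathcal L(\widehat\eta)-\mathcal L(\eta^{\rm p}),\qquad A_\tau=\inf_{\mathcal P}\mathcal L-\mathcal L(\eta^{\rm p}),\qquad\xi_\tau=\widehat{\mathcal L}(\widehat\eta)-\inf_{\mathcal P}\widehat{\mathcal L}.$$

The attack uses $N_a$ i.i.d. pairs $(X,P)$, independent of profiling, from a domain with posterior $\eta^{\rm a}$. Expectations in the two domains are $\mathbb E_{\rm p}$ and $\mathbb E_{\rm a}$. If $\mathrm{TV}$ is the total variation distance between their trace distributions, the shift is

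$$\rho_{\rm sh}=2\,\mathrm{TV}+\mathbb E_{\rm a}\|\eta^{\rm p}(X)-\eta^{\rm a}(X)\|_1.$$

Put $\psi(u)=\log\max\{u,\tau\}$ and $B_\tau=\log(1/\tau)$. The score of key $k$ is the average of $\psi(\widehat\eta_{c_k(P)}(X))$ over the attack sample. Conditionally on the trained model, the per-trace gap

$$U^{(k)}=\psi\big(\widehat\eta_{c_{k^\star}(P)}(X)\big)-\psi\big(\widehat\eta_{c_k(P)}(X)\big)$$

has mean $\Delta_k$ and variance $\sigma_k^2$, and $b_k$ denotes an almost sure upper bound on $\Delta_k-U^{(k)}$. The ideal margin $\Delta_k^\star$ is the same mean with $\eta^{\rm a}$ in place of $\widehat\eta$.

### 3.2 The End-to-End Guarantee

Fix $\delta_p,\delta_a\in(0,1)$ and $\alpha>0$. Put $K=\binom dq|\mathcal G|\,\mathcal N_{\rm cal}(\alpha)$ and

$$\varepsilon=\frac{\sqrt{2\pi}\,CLB}{\tau\sqrt n}+B_\tau\sqrt{\frac{2\log(2K/\delta_p)}n}+\frac{4\alpha}\tau,\qquad\overline{\mathcal E}=A_\tau+\xi_\tau+2\varepsilon.\tag{1}$$

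Given numbers $\underline\Delta_k$, $\bar\sigma_k^2\ge\sigma_k^2$, and $\bar b_k\ge b_k$, set $\bar p_k=1$ if $\underline\Delta_k\le0$, and otherwise

$$\bar p_k=\exp\left(-\frac{N_a\underline\Delta_k^2}{2\bar\sigma_k^2+\frac23\bar b_k\underline\Delta_k}\right).$$

Sort these values over the wrong keys as $\bar p_{(1)}\ge\dots\ge\bar p_{(M-1)}$, and let $\bar q_r=\min\{1,\sum_{j=r}^{M-1}\bar p_{(j)}\}$ for $1\le r\le M$.

**Theorem 1 (End-to-end profiled guarantee).** *There is a profiling event $\Omega$ of probability at least $1-\delta_p$ such that the following hold.*

*(i) On $\Omega$, $\ \sup_{\mathcal P}|\mathcal L-\widehat{\mathcal L}|\le\varepsilon$ and $\mathcal E_{\log}\le\overline{\mathcal E}$.*

*(ii) On $\Omega$, every wrong key satisfies*

$$\Delta_k\ge\Delta_k^\star-4\sqrt{\overline{\mathcal E}/\tau}-2\rho_{\rm sh}/\tau.\tag{2}$$

*(iii) For any trained model with $\Delta_k\ge\underline\Delta_k$ for all wrong keys,*

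$$\mathbb E[R\mid\widehat\eta]\le\min\Big\{M,\ 1+\sum_{k\ne k^\star}\bar p_k\Big\},\qquad\Pr[R>r\mid\widehat\eta]\le\bar q_r.$$

*In particular, let each $\underline\Delta_k$ be at most the right side of (2). If $\bar q_r\le\delta_a$ on $\Omega$, then $\Pr[R\le r]\ge1-\delta_p-\delta_a$. Without that condition, $\Pr[\bar q_r\le\delta_a\text{ and }R>r]\le\delta_p+\delta_a$.*

*Remark 1 (Relation to the original statement).* Theorem 1 contains [1, Corollary 2]. That paper fixes $C=256$, so $C=16\sqrt C$ and $\varepsilon$ is an explicit instance of the $O(\cdot)$ expression in [1, Equation (7)]. Section 5.2 shows that the constant in that expression cannot be independent of $C$. The margin bound used in [1] is

$$\underline\Delta_k=\Delta_k^\star-\frac2\tau\Big(\sqrt{2\overline{\mathcal E}}+\rho_{\rm sh}\Big).$$

The square-root penalty in (2) equals the one here multiplied by $\sqrt{2\tau}<1/11$, so this choice of $\underline\Delta_k$ is admissible. Taking $\underline\Delta_k=\Delta_k$ in (iii) also recovers [1, Theorem 6].

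### 3.3 Uniform Generalization in One Pass

**Lemma 2 (Uniform deviation).** *Let $\mathcal H$ be a separable RKHS with $\kappa(x,x)\le1$, and let $\mathcal F$ be a set of vectors $f=(f_0,\dots,f_{C-1})$ with $\|f_c\|_{\mathcal H}\le B$. Suppose that the losses $\ell_f$ take values in an interval of length $b$ and satisfy*

$$|\ell_f(x,y)-\ell_{f'}(x,y)|\le\Lambda\|f(x)-f'(x)\|.$$

*Let $Z_1,\dots,Z_n$ be i.i.d. copies of $Z=(X,Y)$, and put $\mu_f=\mathbb E\ell_f(Z)$. With probability at least $1-\delta$,*

$$\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\big(\ell_f(Z_i)-\mu_f\big)\le\frac{\sqrt{2\pi}\,C\Lambda B}{\sqrt n}+b\sqrt{\frac{2\log(1/\delta)}n}.$$

*Proof.* The RKHS norm dominates the uniform norm. By separability, the supremum is thus an increasing limit of maxima over fixed finite sets, and we may assume that $\mathcal F$ is finite.

Let $g\sim N(0,2\pi\Lambda^2I_C)$ be independent of $Z$. This scaling gives $\mathbb E|\langle g,u\rangle|=2\Lambda\|u\|$ for every $u\in\mathbb R^C$. We claim that, for any real numbers $a_f$,

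$$\mathbb E\max_f\{a_f+\ell_f(Z)-\mu_f\}\le\mathbb E\max_f\{a_f+\langle g,f(X)\rangle\}.\tag{3}$$

Let $h=h_Z$ be the first maximizer on the left, and let $h'$ be a copy of $h$ independent of $(Z,g)$. Then $\mathbb Ea_h=\mathbb Ea_{h'}$ and $\mathbb E\mu_h=\mathbb E\ell_{h'}(Z)$. The left side of (3) therefore equals

$$\begin{aligned}
&\mathbb E\big[\tfrac12(a_h+a_{h'})+\ell_h(Z)-\ell_{h'}(Z)\big]\\
&\qquad\le\tfrac12\,\mathbb E\big[a_h+a_{h'}+|\langle g,h(X)-h'(X)\rangle|\big]\\
&\qquad\le\tfrac12\,\mathbb E\Big[\max_f\{a_f+\langle g,f(X)\rangle\}+\max_f\{a_f-\langle g,f(X)\rangle\}\Big].
\end{aligned}$$

The first inequality is the Lipschitz condition. For the second, substitute $h$ in one maximum and $h'$ in the other, in whichever order gives the larger sum. Since $g$ and $-g$ have the same law, (3) follows.

Now take copies $g_1,\dots,g_n$ of $g$, independent of each other and of the sample, and define

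$$V_i=\mathbb E\Big[\max_f\Big\{\sum_{j\le i}\big(\ell_f(Z_j)-\mu_f\big)+\sum_{j>i}\langle g_j,f(X_j)\rangle\Big\}\ \Big|\ Z_1,\dots,Z_i\Big].$$

The quantity to be bounded is $V_n/n$. Applying (3), with $a_f$ the sum of the terms with $j\ne i$, gives $\mathbb E_iV_i\le V_{i-1}$. Changing $Z_i$ moves $V_i$ by at most $b$, so Lemma 1 applies with $v=b^2/4$. The reproducing property and Cauchy–Schwarz give

$$V_0\le B\sum_c\mathbb E\Big\|\sum_jg_{j,c}\,\kappa(X_j,\cdot)\Big\|_{\mathcal H}\le BC\sqrt{2\pi\Lambda^2n},$$

because the cross terms in each squared norm have mean zero.

Finally, put $t=b\sqrt{2\log(1/\delta)/n}$. If $t>b$, the result follows from $V_n/n\le b$. Otherwise $2v+\frac23bt\le2b^2$, and Lemma 1 gives $\Pr[V_n\ge V_0+nt]\le\delta$. ∎

### 3.4 From Generalization to Key Rank

*Proof of Theorem 1.* **(i)** Choose one calibration map from each ball of the cover, so that every calibration map is within $2\alpha$ of a chosen one. For each of the at most $K$ resulting triples $(J,\gamma,\theta)$, apply Lemma 2 to the log loss and to its negative, with $\Lambda=L/\tau$, $b=B_\tau$, and $\delta=\delta_p/(2K)$. Let $\Omega$ be the event that all these bounds hold.

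Replacing a calibration map by its representative changes each of $\mathcal L$ and $\widehat{\mathcal L}$ by at most $2\alpha/\tau$. On $\Omega$, we therefore have $\sup_{\mathcal P}|\mathcal L-\widehat{\mathcal L}|\le\varepsilon$, and so

$$\mathcal L(\widehat\eta)\le\inf_{\mathcal P}\widehat{\mathcal L}+\xi_\tau+\varepsilon\le\inf_{\mathcal P}\mathcal L+\xi_\tau+2\varepsilon.$$

Subtracting $\mathcal L(\eta^{\rm p})$ proves (i).

**(ii)** Fix $x$, and write $u=\eta^{\rm p}(x)$, $u'=\widehat\eta(x)$, and $w(x)=\max_c|\psi(u_c)-\psi(u'_c)|$. Then

$$\sum_cu_c\log\frac{u_c}{u'_c}\ \ge\ 2\sum_c\big(u_c-\sqrt{u_cu'_c}\big)\ =\ \sum_c\big(\sqrt{u_c}-\sqrt{u'_c}\big)^2\ \ge\ \frac\tau4\,w(x)^2.$$

The first step is $\log s\le s-1$ at $s=\sqrt{u'_c/u_c}$, with terms having $u_c=0$ contributing zero. It is the classical comparison of Kullback–Leibler divergence with Hellinger distance. The last step holds because $s\mapsto\psi(s^2)$ is $2/\sqrt\tau$-Lipschitz.

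The left side has profiling mean $\mathcal E_{\log}$, so $\mathbb E_{\rm p}w\le2\sqrt{\mathcal E_{\log}/\tau}$. Since $0\le w\le B_\tau\le1/\tau$, we also have $\mathbb E_{\rm a}w\le\mathbb E_{\rm p}w+\mathrm{TV}/\tau$. As $\psi$ is $1/\tau$-Lipschitz,

$$\mathbb E_{\rm a}\max_c\big|\psi(\widehat\eta_c(X))-\psi(\eta^{\rm a}_c(X))\big|\le2\sqrt{\mathcal E_{\log}/\tau}+\rho_{\rm sh}/\tau.$$

A margin is a difference of two expected scores, so $|\Delta_k-\Delta_k^\star|$ is at most twice this bound. Together with (i), this gives (2).

**(iii)** Condition on the profiling stage. If $\underline\Delta_k>0$, apply Lemma 1 to

$$V_i=\sum_{j\le i}\big(\underline\Delta_k-U_j^{(k)}\big),\qquad(v,b,t)=(\bar\sigma_k^2,\bar b_k,\underline\Delta_k).$$

Key $k$ crosses exactly when $V_{N_a}\ge N_at$, so it crosses with probability at most $\bar p_k$. This is trivially true when $\underline\Delta_k\le0$.

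Set aside the $r-1$ wrong keys with the largest $\bar p_k$. At least $(R-r)_+$ of the remaining keys cross. Hence

$$\Pr[R>r\mid\widehat\eta]\le\mathbb E[(R-r)_+\mid\widehat\eta]\le\sum_{j=r}^{M-1}\bar p_{(j)}.$$

This proves the rank bound. The case $r=1$, together with $R\le M$, proves the bound on guessing entropy. The final assertions follow by adding $\Pr[\Omega^c]\le\delta_p$ to the attack failure probability. ∎

### 3.5 Margin-Based Classification

Lemma 2 also yields [1, Theorem 1]. Let $m_f(x,y)=f_y(x)-\max_{c\ne y}f_c(x)$. For a fixed $\rho>0$, let $\widehat{\mathcal R}_\rho(f)$ be the fraction of profiling examples with $m_f\le\rho$.

**Corollary 1 (Post-selection classification bound).** *With probability at least $1-\delta$, every admissible $(J,\gamma,f)$ satisfies*

$$\Pr[m_f(X,Y)\le0]\le\widehat{\mathcal R}_\rho(f)+\frac{2\sqrt{2\pi}\,CB}{\rho\sqrt n}+\sqrt{\frac{2\log\big(\binom dq|\mathcal G|/\delta\big)}n}.$$

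*Proof.* The ramp loss $\min\{1,(1-m_f/\rho)_+\}$ lies between $\mathbf 1[m_f\le0]$ and $\mathbf 1[m_f\le\rho]$. Apply Lemma 2 to its negative with $\Lambda=2/\rho$ and $b=1$, and take a union bound over $(J,\gamma)$. ∎

## 4 PAC Guarantees for Non-Profiled SCA

The non-profiled results [1, Theorems 7–9] are direct applications of Cantelli's inequality. We reproduce that argument, including the standard proof of the inequality, and claim no novelty for it.

Let $D_k$ be the score of $k^\star$ minus the score of $k$, and let $D_{(1)}\le\dots\le D_{(M-1)}$ be the ordered wrong-key gaps. Assume that they have finite variance, as they do for maximum mean discrepancy scores with a bounded kernel. Put $\varphi(D)=\operatorname{Var}D/(\operatorname{Var}D+(\mathbb ED)^2)$ if $\mathbb ED>0$, and $\varphi(D)=1$ otherwise.

**Theorem 2 (Non-profiled rank bounds [1]).** *Key $k$ crosses with probability at most $\varphi(D_k)$. Moreover, $\mathrm{GE}\le1+\sum_{k\ne k^\star}\varphi(D_k)$, and $\Pr[R>r]\le\varphi(D_{(r)})$ for $1\le r<M$.*

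*Proof.* If $\mathbb ED>0$, Cauchy–Schwarz gives $(\mathbb ED)^2\le(\mathbb E[D\mathbf 1_{D>0}])^2\le\mathbb E[D^2]\Pr[D>0]$. Thus $\Pr[D\le0]\le\varphi(D)$ in all cases. Apply this to each $D_k$ and sum. Then apply it to $D_{(r)}$, which is nonpositive exactly when $R>r$. ∎

## 5 Discussion

### 5.1 Where the Proof Becomes Simpler

The bound in Lemma 2 is known. Its constant $\sqrt{2\pi}$ is the symmetrization factor $2$ times Maurer's Gaussian contraction constant $\sqrt{\pi/2}$ [6]. The saving lies in the derivation. Inequality (3) accepts an arbitrary distribution for $Z$, so the problem never has to be reduced to random signs. It also holds for arbitrary offsets $a_f$, so the replacement argument and the concentration argument share one induction. That induction is Lemma 1, which the attack stage already requires.

### 5.2 Dependence on the Number of Classes

Equation (7) of [1] displays $\sqrt C$ where (1) has $C$. At the fixed value $C=256$ used there, the two statements are equivalent. One might ask whether the smaller power also holds uniformly in $C$. The following example shows that it does not. It adapts the encoding constructions of Magen and Shamir [12] and Schliserman and Koren [13], and it is not used in the proof of Theorem 1.

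**Proposition 1 (The exponent of $C$ is optimal).** *Let $\beta<1$. If $C$ may grow, both assertions of Theorem 1(i) fail when $C$ is replaced by $C^\beta$ in (1), even after $\varepsilon$ is multiplied by any absolute constant.*

*Proof.* Take $d\ge14$ and $m=2^d$. Set $C=2dm$, $n=m/2$, $\tau=1/(2C)$, $q=d$, $\mathcal G=\{1/d\}$, and $B=1$. Let $X$ be uniform on $\mathcal X=\{\pm1\}^d$, and let $Y=0$.

Assign to the subsets $S\subseteq\mathcal X$ vectors $z_S\in\{\pm1\}^{dm}$ that differ pairwise in at least $dm/4$ places. Such an assignment exists: by Lemma 1, a uniformly random one fails with probability at most $4^me^{-3dm/28}<1$.

Let $f_S(x)$ consist of $z_S\,\kappa(x,0)$, followed by $m$ copies of $\kappa(x,e_j)$ for each standard basis vector $e_j$. All components have RKHS norm at most one. On $\mathcal X$, we have $\kappa(x,0)=1/e$, and the two possible values of $\kappa(x,e_j)$, determined by $x_j$, differ by at least $1/(2d)$. Distinct pairs $(S,x)$ therefore give score vectors at distance at least $s=\sqrt m/(2d)$.

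Put $Q=\{f_S(x):x\notin S\}$ and $\chi(u)=\min\{1,\operatorname{dist}(u,Q)/s\}$, so that $\chi(f_S(x))=\mathbf 1[x\in S]$. Use the single calibration map

$$\theta(u)=\big(\tau+\tau\chi(u),\ \ 1-(C-1)\tau-\tau\chi(u),\ \ \tau,\dots,\tau\big),$$

for which $L=\sqrt2\,\tau/s$ and $K=1$. Let $T_\tau$ be the Euclidean projection onto the floored simplex, which fixes these vectors.

Let the learner choose $f_S$, where $S$ is the set of observed traces. It assigns the correct class the largest available probability, $2\tau$, on $S$, so $\xi_\tau=0$. It assigns only $\tau$ on at least half of $\mathcal X$, whereas $f_{\mathcal X}$ assigns $2\tau$ everywhere. Hence, for every sample,

$$\mathcal L(\widehat\eta)-\widehat{\mathcal L}(\widehat\eta)=\mathcal E_{\log}-A_\tau\ge\tfrac12\log2.$$

With $\alpha=\tau/d$ and fixed $\delta_p$, the modified $\varepsilon$ is $O\big(d(dm)^\beta/m+d/\sqrt m+1/d\big)$, which tends to zero as $d\to\infty$. ∎

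## References

1. Nouraniboosjin, S., Ganji, F.: How many traces suffice? PAC guarantees for profiled and non-profiled side-channel analysis. Cryptology ePrint Archive, Paper 2026/1770 (2026)
2. Standaert, F.X., Malkin, T.G., Yung, M.: A unified framework for the analysis of side-channel key recovery attacks. In: EUROCRYPT. pp. 443–461 (2009)
3. Masure, L., Cassiers, G., Hendrickx, J., Standaert, F.X.: Information bounds and convergence rates for side-channel security evaluators. IACR TCHES **2023**(3), 522–569 (2023)
4. Ito, A., Ueno, R., Homma, N.: Toward optimal deep-learning based side-channel attacks: Probability concentration inequality loss and its usage. Cryptology ePrint Archive, Paper 2021/1216 (2021)
5. Bartlett, P.L., Mendelson, S.: Rademacher and Gaussian complexities: Risk bounds and structural results. JMLR **3**, 463–482 (2002)
6. Maurer, A.: A vector-contraction inequality for Rademacher complexities. In: ALT. pp. 3–17 (2016), arXiv:1605.00251
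7. Meir, R., Zhang, T.: Generalization error bounds for Bayesian mixture algorithms. JMLR **4**, 839–860 (2003)
8. Xu, A., Raginsky, M.: Information-theoretic analysis of generalization capability of learning algorithms. arXiv:1705.07809 (2017)
9. Rodríguez-Gálvez, B., Bassi, G., Thobaben, R., Skoglund, M.: Tighter expected generalization error bounds via Wasserstein distance. arXiv:2101.09315 (2021)
10. Rakhlin, A., Shamir, O., Sridharan, K.: Relax and localize: From value to algorithms. arXiv:1204.0870 (2012)
11. Freedman, D.A.: On tail probabilities for martingales. Annals of Probability **3**(1), 100–118 (1975)
12. Magen, R., Shamir, O.: Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475 (2023)
13. Schliserman, M., Koren, T.: Complexity of vector-valued prediction: From linear models to stochastic convex optimization. arXiv:2412.04274 (2024)

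**Table 1:** Ingredients of the two proofs of the end-to-end guarantee.

| Step | Proof in [1] | This proof |
|---|---|---|
| Reduce the loss class to linear scores | Symmetrization and vector contraction, imported through [5, 6] | Inequality (3) |
| Profiling confidence | Bounded differences, imported through [5] | Lemma 1 |
| Excess loss to key margins | Pinsker's inequality, imported | $\log s\le s-1$ |
| Attack confidence | Bernstein's inequality, imported, and monotonicity of its exponent | Lemma 1 again |
| Guessing entropy and top-$r$ rank | Linearity of expectation and a union bound | The same counting, written as one bound on $\mathbb E(R-r)_+$ |
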